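\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\scr}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\xo}{x^{\circ}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Resilient Distributed Optimization\\ with Dimension-Independent Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies convex optimization over an unknown directed graph in which every normal agent has at most $\beta$ Byzantine neighbors. A deterministic subgradient algorithm is shown to drive all normal agents to the optimal point of least norm under one inequality between objective redundancy and graph redundancy. The inequality does not involve the dimension $d$, is weaker than the $(\beta,d\beta)$ conditions of Zhu, Lin, Velasquez, and Liu, and is best possible for algorithms that do not know the graph. The agents may be anonymous if their objectives share a minimizer. If they hold distinct tags, arbitrary convex objectives are allowed, which no deterministic anonymous algorithm can achieve. Convergence rates independent of $d$ are also derived.
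\end{abstract}

\section{Introduction}

In distributed optimization, a group of agents minimizes a sum of private functions by exchanging messages with neighbors \cite{nedic}. A {\em Byzantine} agent may disregard the algorithm and tell each neighbor something different, and one such agent can steer the standard methods to any point it likes. An algorithm is {\em fully resilient} if the remaining, normal agents nevertheless converge to a common optimal point.

For unrelated objective functions, full resilience is out of reach. The available guarantees concern a reweighted objective or a neighborhood of the optimum \cite{suvaidya,sundaram,kuwa}. Gupta and Vaidya \cite{guptavaidya} identified redundancy among the objectives as the missing ingredient, and it has been exploited on complete graphs in \cite{guptadoan}. On incomplete graphs, Su and Vaidya \cite{su2} treated scalar objectives with a common minimizer. Zhai et al.\ \cite{zhai} treated smooth, strongly convex problems under bounds on the in-degrees and the number of faults.

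Our starting point is the theorem of Zhu, Lin, Velasquez, and Liu \cite[Theorem 1]{zhu} for nonsmooth convex objectives on $\R^d$. It gives full resilience when the graph $\G$ is $(\beta,d\beta)$-resilient, the network is $(n-\kappa_{\beta,d\beta}(\G))$-redundant, the subgradients are bounded, and the optimal set has a nonempty interior. The first condition forces every agent to have more than $(d+1)\beta$ neighbors, as does the later work \cite{chen}. The last one excludes every problem with a unique solution. Removing these two restrictions is posed as future work in \cite{zhu}.

The closest dimension-independent results known to us are those of Liu and Vaidya \cite{liuvaidya}. For at most $\beta$ faults in total, they characterize the graphs on which agents can compute the intersection of redundant local sets, and they derive solvability results for optimization. Their conditions bound the sizes of source components of reduced graphs and, like ours, allow several such components. However, their intersection algorithm transmits entire sets, and the reduction from optimization presupposes a common minimizer.

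This paper removes both restrictions of \cite{zhu} with a first-order algorithm whose messages contain $O(d)$ real numbers. The graph and redundancy hypotheses are replaced by one inequality, $k\ge n-\mu$, where $k$ is the objective redundancy and $\mu$ is a graph parameter unrelated to $d$ (Theorem~\ref{thm:main}). The inequality cannot be weakened (Theorem~\ref{thm:nec}). Bounded subgradients are not needed. The interior assumption is reduced to the existence of a common minimizer, and disappears if the normal agents hold distinct tags; without tags it cannot simply be deleted (Proposition~\ref{prop:anon}). We also obtain rates independent of $d$ (Theorem~\ref{thm:rate}) and the exact threshold for labeled networks (Theorem~\ref{thm:label}). The price is memory and a slowdown that depends on the network size. The slowdown is exponential for anonymous agents, and polynomial for labeled agents with a fixed total number of faults.

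The design rests on two ideas. The first is to run one estimator for each hypothesis about the faults and keep the most self-consistent one. It comes from secure estimation \cite{chong,yang} and has been used by a trusted server for optimization \cite{liugupta}. It normally relies on common names for the suspects, which anonymous agents lack. We let each agent play every position in every conceivable network, and run one computation for each {\em pair} of such roles. The second idea is Tikhonov regularization. It makes every uncorrupted computation approach the same optimal point, so that no Byzantine vector consensus step is required. That step is the origin of the factor $d$ in \cite{zhu}.

\section{Problem Formulation}

The agents are the vertices of a directed graph $\G$ on $\scr V=\{1,\ldots,n\}$. Agent $j$ is a neighbor of $i$, written $j\in\scr N_i$, if $(j,i)$ is an arc. In each synchronous round $t$, a normal agent broadcasts one message and receives one from each neighbor. It tells its neighbors apart by private port numbers $1,\ldots,|\scr N_i|$. It does not know the graph, the labels, or who hears it. Agent $i$ also holds a {\em tag} $\tau_i\in\R$. All tags may be equal, which is the anonymous model of \cite{zhu}.

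An unknown fixed set $\scr F$ of agents is Byzantine. Its members know everything, may collude, and may send different messages along different arcs. The set $\scr H=\scr V\setminus\scr F$ of normal agents is nonempty, and each of its members has at most $\beta$ neighbors in $\scr F$, where $\beta\ge1$ is known. We write $\G_{\scr H}$ for the subgraph induced by $\scr H$.

Agent $i$ has a convex function $f_i:\R^d\to\R$ and a fixed choice $g_i(x)$ of subgradient at each $x$. Put $f_{\scr S}=\sum_{i\in\scr S}f_i$. The optimal set $\scr X^*=\argmin_x f_{\scr V}(x)$ is assumed nonempty. Being closed and convex, it has a unique point $\xo$ of least Euclidean norm. Let
\[
\Gamma_{\scr S}(x)=f_{\scr S}(x)-f_{\scr S}(\xo).
\]
The aim is for the states $x_i(t)$, $i\in\scr H$, to converge to one point of $\scr X^*$.

\subsection{Redundancy}

\begin{definition}\label{def:red}
For $0\le k\le n-1$, the network is $k$-redundant if $\argmin_x f_{\scr S}(x)=\scr X^*$ whenever $|\scr S|\ge n-k$.
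\end{definition}

This is the notion of \cite{guptavaidya,zhu}, in the form given by \cite[Corollary 1]{zhu}. Part (ii) of the next lemma is also found in those papers.

\begin{lemma}\label{le:obj}
Suppose that the network is $k$-redundant.

(i) If $\scr S\subset\scr S'$ and $|\scr S|\ge n-k$, then $0\le\Gamma_{\scr S}\le n\Gamma_{\scr S'}$.

(ii) If $k\ge1$, and either $\scr X^*$ has a nonempty interior or all $f_i$ are differentiable, then $\scr X^*\subset\argmin_x f_i(x)$ for every $i$.
\end{lemma}

{\bf Proof of Lemma \ref{le:obj}:}
(i) Arrange $\scr S'$ on a circle. The $|\scr S'|$ rotations of $\scr S$ cover each element $|\scr S|$ times, so their functions $\Gamma$ add up to $|\scr S|\Gamma_{\scr S'}$. Each of these functions is nonnegative by redundancy.

(ii) Write $f_i=f_{\scr V}-f_{\scr V\setminus\{i\}}$, where both terms are minimized on $\scr X^*$. In the differentiable case, $\nabla f_i=0$ on $\scr X^*$. In the other case, $f_i$ is constant on $\scr X^*$, and an interior point is a local, hence global, minimizer. \done

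We measure graph redundancy by the size of the smallest group that can dismiss all of its normal outside neighbors as faulty.

\begin{definition}\label{def:closed}
A nonempty set $\scr L\subset\scr H$ is closed if each $i\in\scr L$ has at most $\beta$ neighbors in $\scr H\setminus\scr L$. The least size of a closed set is denoted by $\mu(\G,\scr F)$.
\end{definition}

Since $\scr H$ is closed, $\mu$ is defined for every graph. To compare it with the parameters of \cite{zhu}, call a vertex a {\em root} if it has a path to every vertex, and call a strongly connected component with no incoming arc a {\em source component}. For $\beta+\ell\le n-1$, a $(\beta,\ell)$-reduced graph arises from $\G$ by deleting $\beta$ vertices and then $\ell$ incoming arcs at each remaining vertex; the case $\ell=\beta$ goes back to \cite{vtl}. The graph $\G$ is $(\beta,\ell)$-resilient if all these graphs have a root, and $\kappa_{\beta,\ell}(\G)$ is then the least number of roots among them.

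\begin{lemma}\label{le:graph}
If $|\scr F|\le\beta\le\ell$ and $\G$ is $(\beta,\ell)$-resilient, then $\mu(\G,\scr F)\ge\kappa_{\beta,\ell}(\G)$, and every closed set contains a root of $\G_{\scr H}$.\footnote{The analysis in \cite{zhu} also uses $|\scr F|\le\beta$; see the proof of Lemma 7 there. Theorem \ref{thm:main} below needs only the bound on Byzantine neighbors.}
\end{lemma}

{\bf Proof of Lemma \ref{le:graph}:}
Let $\scr L_1,\scr L_2$ be closed sets that are equal or disjoint. As $n\ge\beta+2$, there is a set $\scr F'\supset\scr F$ of size $\beta$ that contains neither of them. Delete $\scr F'$, and then delete $\ell$ incoming arcs at each vertex, including all arcs that enter $\scr L_1$ or $\scr L_2$ from outside. This is possible by closedness. Every root of the resulting reduced graph lies in $\scr L_1\cap\scr L_2$. Hence closed sets have at least $\kappa_{\beta,\ell}(\G)$ elements, and no two are disjoint.

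Source components of $\G_{\scr H}$ are closed. So there is only one, it consists of the roots, and it meets every closed set. \done

\section{Algorithm}

The algorithm runs in stages. A stage has three parameters shared by all agents: a guess $N$ at an upper bound on $n$, an iteration count $K\ge1$, and a weight $\lambda\in[0,1]$. Three notions are needed to describe it.

{\em Roles.} A role is a pair $a=(P,v)$, where $v\in\{1,\ldots,N\}$ and $P$ is an $N\times N$ matrix over $\{0,\ldots,N\}$ with at most $\beta$ zeros per row. It stands for the hypothesis ``I am agent $v$, and my port $p$ leads to agent $P_{vp}$, or to a Byzantine agent if $P_{vp}=0$.'' There are $M\le N(N+1)^{N^2}$ roles, listed in a fixed order. If $j$ is on port $p$ of agent $i$, the role that $a$ attributes to $j$ is
\[
\sigma_i(a,j)=
\begin{cases}
(P,P_{vp}) & \text{if } p\le N \text{ and } P_{vp}\ne0,\\
\bot & \text{if } p\le N \text{ and } P_{vp}=0,\\
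a & \text{if } p>N.
\end{cases}
\]
For given $i$ and $a$, at most $\beta$ neighbors receive the value $\bot$.

{\em Copies.} Agent $i$ hosts a copy $u=(i,a,b)$ for each ordered pair of roles. The {\em name} of the copy is $(\tau_i,a,b)$, and names are ordered lexicographically. Copy $u$ {\em listens} to the copy $(j,\sigma_i(a,j),\sigma_i(b,j))$ for each $j\in\scr N_i$ such that neither value is $\bot$. A {\em step} consists of $M^2$ rounds, in which each agent broadcasts one message for each of its copies in the fixed order.

{\em Gathering.} In a gathering, each copy starts with one record, made of its name and a payload. In each of $2NM$ steps, it transmits the oldest record that it knows and has not yet transmitted, if any. At the end of the step it learns the records sent by the copies it listens to. Malformed messages are ignored. Here and below, ties are broken by any fixed rule.

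{\bf Algorithm:} In each stage, every copy $u=(i,a,b)$ performs items 1 and 2, and then agent $i$ performs item 3.
\begin{enumerate}
\item {\em Committee.} Gather with empty payloads. The {\em key} of $u$ is the pair consisting of the number of names it knows and the least of them. Gather the keys, and let the committee $\scr C(u)$ consist of the names with the lexicographically least key. In later gatherings, the {\em committee sum} is the sum of the payloads of the records with names in $\scr C(u)$, where records that agree in both tag and payload are counted once.

\item {\em Descent.} Set $z_u(0)=0$ and $\alpha=1/\sqrt K$. For $r=0,\ldots,K-1$, gather with payload $g_i(z_u(r))$, let $h_u(r)$ be the committee sum, and set
\begin{equation}\label{eq:update}
z_u(r+1)=z_u(r)-\alpha\Big(\frac{h_u(r)}{\|h_u(r)\|}+\lambda z_u(r)\Big),
\end{equation}
with $0/0=0$. Put $y_u=\frac1K\sum_{r<K}z_u(r)$, except that $y_u=z_u(K-1)$ if $\lambda=0$ and $h_u(K-1)=0$.

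\item {\em Selection.} For each role $a$, put $w_i(a)=y_{(i,a,a)}$ and
\begin{equation}\label{eq:score}
e_i(a)=\max_b\|w_i(a)-y_{(i,a,b)}\|.
\end{equation}
Choose $\hat a$ minimizing $e_i$, and hold the state $x_i=w_i(\hat a)$ until the next stage ends. \hfill$\Box$
\end{enumerate}

Let $N_s,K_s,\lambda_s$ be the parameters of stage $s$. We use two assumptions.

\begin{assumption}\label{a:tag}
At least one of the following holds: (a) $\scr X^*\subset\argmin_xf_i(x)$ for all $i\in\scr H$; (b) the tags of the normal agents are distinct.
\end{assumption}

The agents need not know which alternative holds. Tags are neither secret nor authenticated, and Byzantine agents may forge them. In particular, (b) holds with probability one if each anonymous agent draws one number uniformly from $[0,1]$.

\begin{assumption}\label{a:par}
$N_s\ge n$ for all large $s$, $\lambda_s\to0$, and $\lambda_s^2K_s\to\infty$.
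\end{assumption}

The choice $N_s=s$, $\lambda_s=1/s$, $K_s=s^4$ requires no knowledge of the network.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a:tag} and \ref{a:par}, if the network is $k$-redundant with
\begin{equation}\label{eq:cond}
k\ge n-\mu(\G,\scr F),
\end{equation}
then $x_i(t)\to\xo$ for all $i\in\scr H$, whatever the Byzantine agents do.
\end{theorem}

Since $|\scr H|\ge\mu\ge n-k$, the limit minimizes $f_{\scr H}$ as well as $f_{\scr V}$. Lemmas \ref{le:obj} and \ref{le:graph}, with $n-\kappa_{\beta,\beta}(\G)\ge\beta\ge1$, give the following special case.

\begin{corollary}\label{cor:main}
Suppose that Assumption \ref{a:par} holds, $|\scr F|\le\beta$, $\G$ is $(\beta,\beta)$-resilient, and the network is $(n-\kappa_{\beta,\beta}(\G))$-redundant. Then, for every $d$, all normal agents converge to $\xo$ provided that $\scr X^*$ has a nonempty interior, or all $f_i$ are differentiable, or the normal agents' tags are distinct.
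\end{corollary}

A $(\beta,d\beta)$-resilient graph is $(\beta,\beta)$-resilient and has $\kappa_{\beta,\beta}\ge\kappa_{\beta,d\beta}$. The first case of the corollary therefore covers the hypotheses of \cite[Theorem 1]{zhu}, deterministically and without tags.

Two examples show the size of the gain. On a complete graph, \cite{zhu} needs $n\ge(2d+1)\beta+1$ and $(d+1)\beta$-redundancy, while \eqref{eq:cond} holds for $n\ge2\beta+1$ with $2\beta$-redundancy.\footnote{The example after \cite[Theorem 1]{zhu} takes $\kappa_{1,1}=1$ for the complete graph on four vertices. The subgraph used there loses two incoming arcs at one vertex, so it is not $(1,1)$-reduced; the correct value is $2$.} Next, take a ring in which each agent hears its $2\beta+1$ predecessors. It has too few neighbors for \cite{zhu} once $d\ge2$. But each member of a closed set has a neighbor in that set, so the set winds around the ring and $\mu\ge n/(2\beta+1)$.

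We turn to necessity. Call an algorithm {\em local} if an agent acts only on $n$, $\beta$, its objective and tag, its own and its neighbors' labels, private random bits, and the messages it receives. Call it {\em sound} if, whenever all agents have the same objective with a unique minimizer, the normal agents converge to that minimizer (almost surely), on any graph and for any admissible $\scr F$. Soundness can be had without communicating at all. Our algorithm is local, and it is sound by Theorem \ref{thm:main} with $k=n-1$.

\begin{theorem}\label{thm:nec}
Let $\G$, $\scr F$, and $k$ violate \eqref{eq:cond}. For every local sound algorithm and any tags, there are $k$-redundant Lipschitz convex objectives and a behavior of $\scr F$ under which some normal agent converges to a point outside $\scr X^*$.
\end{theorem}

Thus no local algorithm extends Theorem \ref{thm:main} to even one more triple $(\G,\scr F,k)$. Assumption \ref{a:tag} cannot be omitted either, even under the other hypotheses of \cite{zhu}.

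\begin{proposition}\label{prop:anon}
For all $\beta,d\ge1$, there is a $(\beta,d\beta)$-resilient graph $\G$ with the following property. Any deterministic algorithm for agents with equal tags, equal initial states, and no labels fails to converge to $\scr X^*$ for some port numbering and some $(n-\kappa_{\beta,d\beta}(\G))$-redundant $1$-Lipschitz convex objectives, even though $\scr F=\emptyset$.
\end{proposition}

For rates we add a comparison of function values. In the {\em tested version} of the algorithm, there is one more gathering, in which $u=(i,a,b)$ has the payload $\big(w_i(a),\,f_i(w_i(a))-f_i(y_u)\big)$. If all records from $\scr C(u)$ carry the vector $w_i(a)$, let $\delta_u$ be the positive part of the committee sum of their scalar entries. Otherwise let $\delta_u=\infty$. The score \eqref{eq:score} is replaced by
\begin{equation}\label{eq:score2}
e_i(a)=\max_b\big(\lambda\|w_i(a)-y_{(i,a,b)}\|+\delta_{(i,a,b)}\big).
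\end{equation}
Put $R=\|\xo\|$ and $B=R^2+4$. Let $D>0$ bound the norms of the normal agents' subgradients on the ball of radius $\sqrt B$ about $\xo$. Such a bound always exists, and the agents need not know it.

\begin{theorem}\label{thm:rate}
Suppose that Assumption \ref{a:tag} holds, the network is $k$-redundant with \eqref{eq:cond}, and every closed set contains a root of $\G_{\scr H}$. Then the tested version has the following properties.

(i) After any stage with $N\ge n$, for each $i\in\scr H$ there is a set $\scr S\subset\scr H$ with $|\scr S|\ge\mu(\G,\scr F)$ such that
\[
f_{\scr S}(x_i)-\min_xf_{\scr S}(x)\le n^4DB\Big(\lambda+\frac1{\sqrt K}\Big)+2n\lambda\sqrt B.
\]

(ii) If $\scr X^*$ contains a ball with center $c$ and radius $\rho>0$, then after any stage with $N\ge n$, $\lambda=0$, and $K>\max\{1,\|c\|^4\}/\rho^2$, every normal state lies in $\scr X^*$.

(iii) Under Assumption \ref{a:par}, $x_i(t)\to\xo$ for all $i\in\scr H$.
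\end{theorem}

The condition on roots holds if $\G_{\scr H}$ is strongly connected, and also in the setting of Corollary \ref{cor:main}. A stage lasts at most $2NM^3(K+3)$ rounds. So with a fixed $N\ge n$ and $K_s=4^s$, the bound in (i) is $O(1/\sqrt t)$ for $\lambda_s=0$. For $\lambda_s=s2^{-s}$ it is $O(\log t/\sqrt t)$, and consensus holds as well. No constant depends on $d$.

Like \cite[Theorem 2]{zhu}, part (i) concerns a subset of the objectives, which here may vary with the agent and the stage. Under the interior assumption made there, part (ii) says more: the optimality gap of $f_{\scr H}$ itself is zero after finitely many rounds.

Finally, suppose that $|\scr F|\le\beta$ and that each agent knows $n$, its label, and its neighbors' labels. In the {\em labeled version}, $N=n$, $\tau_i=i$, the roles are the sets $a\subset\scr V$ with $|a|\le\beta$, and $\sigma_i(a,j)$ equals $\bot$ for $j\in a$ and $a$ otherwise. Now $M\le(n+1)^\beta$. Let $\nu(\G)$ be the least size of a nonempty set $\scr L\subset\scr V$ with $|\bigcup_{i\in\scr L}\scr N_i\setminus\scr L|\le2\beta$.

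\begin{theorem}\label{thm:label}
If $k\ge n-\nu(\G)$, then under Assumption \ref{a:par} the labeled version drives all normal agents to $\xo$, for all $k$-redundant convex objectives and all $\scr F$ with $|\scr F|\le\beta$. If $k<n-\nu(\G)$, no algorithm converges to $\scr X^*$ in all such instances, even if it is designed for $\G$ and $\scr X^*$ is known to be a ball of positive radius. Theorem \ref{thm:rate} also holds for the labeled version.
\end{theorem}

For $k=2\beta$ and $n\ge2\beta+2$, the threshold is $(2\beta+1)$-connectivity, which appears for set intersection in \cite{liuvaidya}.

\section{Analysis}

We first identify the copies that the Byzantine agents cannot influence and determine what they compute. The selection rule and the impossibility results are treated afterwards.

\subsection{Algorithm Feasibility}

Fix a stage with $N\ge n$.

\begin{lemma}\label{le:roles}
There are roles $a_i^*$, $i\in\scr H$, such that the pairs $(\tau_i,a_i^*)$ are distinct and
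\[
\sigma_i(a_i^*,j)=\bot\ \ \text{for } j\in\scr N_i\cap\scr F,\qquad
\sigma_i(a_i^*,j)=a_j^*\ \ \text{for } j\in\scr N_i\cap\scr H .
\]
\end{lemma}

{\bf Proof of Lemma \ref{le:roles}:}
For $i\in\scr H$ and the neighbor $j$ on its port $p\le n-1$, set $P_{ip}=0$ if $j\in\scr F$ and $P_{ip}=j$ otherwise. Set all other entries to $1$, and take $a_i^*=(P,i)$. In the labeled version, take $a_i^*=\scr F$. \done

Call $(i,a,b)$ {\em clean} if $i\in\scr H$ and at least one of $a,b$ equals $a_i^*$. Draw an arc from $v$ to $u$ when $u$ listens to $v$. Let $\scr A(u)$ be the set of copies with a path to $u$, including $u$.

\begin{lemma}\label{le:gather}
If $u$ is clean, then $\scr A(u)$ consists of at most $NM$ clean copies with distinct names. At the end of each gathering, $u$ knows exactly their records.
\end{lemma}

{\bf Proof of Lemma \ref{le:gather}:}
By symmetry, assume that $u$ belongs to $\scr U=\{(j,a_j^*,b): j\in\scr H,\ b \text{ a role}\}$. By Lemma \ref{le:roles}, members of $\scr U$ listen only to members of $\scr U$ and have distinct names. Thus $\scr A(u)\subset\scr U$, where $|\scr U|\le NM$, and only the true records of $\scr A(u)$ can reach $u$.

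Delivery follows from the pipelining argument of Topkis \cite{topkis}. Fix a clean copy $v$. We claim that a clean copy $u$ at distance $\ell$ from $v$ has, by the end of step $\ell+m$, transmitted either the record of $v$ or at least $m$ records. We use induction on $\ell+m$; the case $m=0$ is trivial.

Let $m\ge1$, and suppose that $u$ has not transmitted the record of $v$ by the end of step $\ell+m$. By induction it transmitted at least $m-1$ records earlier, so we are done if it transmits in step $\ell+m$. Otherwise it had already transmitted all that it knew after step $\ell+m-1$. Then $u\ne v$. Its predecessor on a shortest path from $v$ had by that time transmitted the record of $v$ or $m$ records, and hence so had $u$. This proves the claim.

Now take $m=NM$, and note that $\ell<NM$ and that $u$ never knows more than $|\scr A(u)|\le NM$ records. \done

For clean $u$ we may therefore regard $\scr C(u)$ as a set of copies. Let $\scr S(u)\subset\scr H$ be the set of their hosts.

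\begin{lemma}\label{le:committee}
If $u$ is clean, then $\scr C(u)$ is a source component of the graph of copies, and $\scr C(v)=\scr C(u)$ for all $v\in\scr C(u)$. The set $\scr S(u)$ is closed and induces a strongly connected subgraph of $\G_{\scr H}$.
\end{lemma}

{\bf Proof of Lemma \ref{le:committee}:}
Let $v\in\scr A(u)$ have the least key. If $v'\in\scr A(v)$, then $\scr A(v')\subset\scr A(v)$, and minimality forces equality. So $\scr A(v)$ is a source component, and all of its members have the key of $v$. Different source components in $\scr A(u)$ have different least names. Hence $\scr C(u)=\scr A(v)=\scr C(v)$.

Consider a member of $\scr C(u)$ hosted by $j$. One of its roles is $a_j^*$, which excludes no normal neighbor of $j$. The other excludes at most $\beta$. Each remaining normal neighbor hosts a copy that this member listens to, and so lies in $\scr S(u)$. Thus $\scr S(u)$ is closed. Lastly, paths in $\scr C(u)$ project to walks in $\scr S(u)$. \done

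In particular, \eqref{eq:cond} implies
\begin{equation}\label{eq:size}
|\scr S(u)|\ge n-k\quad\text{for every clean }u.
\end{equation}

\subsection{Dynamics of Clean Copies}

In this subsection we assume $k$-redundancy, Assumption \ref{a:tag}, and \eqref{eq:size}. Fix a clean copy $u$ and put $\scr S=\scr S(u)$.

By Lemmas \ref{le:gather} and \ref{le:committee}, $u$ and all members of $\scr C(u)$ compute the same committee sums. They therefore have the same iterates $z(r)$ and the same output $y$. In each descent iteration, all committee members hosted by $j$ thus submit the same payload $g_j(z(r))$. Different agents with equal tags may be counted as one, but the next lemma shows that this does little harm.

\begin{lemma}\label{le:weights}
Suppose that in some gathering, for each $j\in\scr S$, all members of $\scr C(u)$ hosted by $j$ have the same payload $p_j$. Then the committee sum is $\sum_{j\in\scr S}c_jp_j$, with weights $c_j\in[1/n,1]$ such that
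\begin{equation}\label{eq:weights}
\frac1n\Gamma_{\scr S}(x)\le\sum_{j\in\scr S}c_j\big(f_j(x)-f_j(x^*)\big)\le\Gamma_{\scr S}(x)
\end{equation}
for all $x\in\R^d$ and $x^*\in\scr X^*$.
\end{lemma}

{\bf Proof of Lemma \ref{le:weights}:}
Let $1/c_j$ be the number of $j'\in\scr S$ with $(\tau_{j'},p_{j'})=(\tau_j,p_j)$. This gives the formula for the sum. By \eqref{eq:size}, $f_{\scr S}(x)-f_{\scr S}(x^*)=\Gamma_{\scr S}(x)\ge0$. Under Assumption \ref{a:tag}(a), each difference $f_j(x)-f_j(x^*)$ is nonnegative. Under Assumption \ref{a:tag}(b), each $c_j$ equals $1$. Either way \eqref{eq:weights} follows. \done

Together with the subgradient inequality, the lemma yields
\begin{equation}\label{eq:cut}
h_u(r)^\top(z(r)-x^*)\ge\frac1n\Gamma_{\scr S}(z(r))\ge0\quad\text{for all }x^*\in\scr X^*.
\end{equation}
In particular, $h_u(r)=0$ implies $z(r)\in\scr X^*$.

\begin{lemma}\label{le:descent}
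The output $y=y_u$ satisfies $\|y-\xo\|^2\le B$ and
\begin{equation}\label{eq:descent}
0\le\Gamma_{\scr S}(y)\le\frac{n^2D}{2}\Big(\lambda\big(R^2-\|y\|^2\big)+\frac B{\sqrt K}\Big).
\end{equation}
If $\scr X^*$ contains a ball with center $c$ and radius $\rho>0$, $\lambda=0$, and $K>\max\{1,\|c\|^4\}/\rho^2$, then $y\in\scr X^*$.
\end{lemma}

{\bf Proof of Lemma \ref{le:descent}:}
Write $\hat h(r)=h_u(r)/\|h_u(r)\|$ and $E(r)=\|z(r)-\xo\|^2$. Since $\alpha\lambda\le1$, \eqref{eq:update} gives
\[
\lambda\|z(r+1)\|\le(1-\alpha\lambda)\lambda\|z(r)\|+\alpha\lambda .
\]
So $\lambda\|z(r)\|\le1$ and $\|\hat h(r)+\lambda z(r)\|\le2$ for all $r$. Expanding the square and using $2z^\top(z-\xo)=\|z\|^2+\|z-\xo\|^2-R^2$, we get
\begin{equation}\label{eq:rec}
E(r+1)\le(1-\alpha\lambda)E(r)+\alpha\lambda\big(R^2-\|z(r)\|^2\big)-2\alpha\hat h(r)^\top(z(r)-\xo)+4\alpha^2 .
\end{equation}
The inner product is nonnegative by \eqref{eq:cut}, and $E(0)=R^2$. By induction, $E(r)\le R^2+4\alpha^2r\le B$ for $r\le K$. This proves the first assertion and shows that $\|h_u(r)\|\le nD$. Then \eqref{eq:cut} gives
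\[
\hat h(r)^\top(z(r)-\xo)\ge\frac{\Gamma_{\scr S}(z(r))}{n^2D},
\]
both sides being zero when $h_u(r)=0$. Summing \eqref{eq:rec} over $r<K$ yields
\[
\alpha\sum_{r<K}\Big(\frac{2\Gamma_{\scr S}(z(r))}{n^2D}+\lambda\big(\|z(r)\|^2-R^2\big)\Big)\le R^2+4\alpha^2K=B .
\]
Divide by $\alpha K=\sqrt K$ and apply Jensen's inequality to obtain \eqref{eq:descent}. In the exceptional case $\lambda=0$, $h_u(K-1)=0$, we have $y\in\scr X^*$, and \eqref{eq:descent} is trivial.

The last assertion is the perceptron argument \cite{novikoff}. If $h_u(r)\ne0$, then \eqref{eq:cut} at $x^*=c+\rho\hat h(r)$ gives $\hat h(r)^\top(z(r)-c)\ge\rho$. As $\alpha<\rho$, that iteration lowers $\|z-c\|^2$ by at least $2\alpha\rho-\alpha^2\ge\alpha\rho$. This cannot happen $K$ times, because $K\alpha\rho=\rho\sqrt K>\|c\|^2$. So $h_u(r)=0$ for some $r<K$. From then on the iterate and the payloads do not change. Hence $h_u(K-1)=0$ and $y\in\scr X^*$. \done

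\subsection{Convergence}

For a stage $s$ with $N_s\ge n$, define
\[
\varepsilon_s=\max_{u\text{ clean}}\|y_u-\xo\|,\qquad
\gamma_s=\max_{u\text{ clean}}\Gamma_{\scr S(u)}(y_u).
\]

\begin{lemma}\label{le:limit}
Under $k$-redundancy, Assumptions \ref{a:tag} and \ref{a:par}, and \eqref{eq:size}, we have $\varepsilon_s\to0$ and $\gamma_s/\lambda_s\to0$.
\end{lemma}

{\bf Proof of Lemma \ref{le:limit}:}
Suppose that $\varepsilon_s\not\to0$. Clean outputs are bounded, and $\scr H$ has finitely many subsets. So along some sequence of stages there are clean copies with the same host set $\scr S$ whose outputs $y$ tend to a point $\bar y\ne\xo$.

Since $\lambda_s\to0$ and $K_s\to\infty$, \eqref{eq:descent} gives $\Gamma_{\scr S}(\bar y)=0$, that is, $\bar y\in\scr X^*$. It also gives $\|y\|^2\le R^2+B/(\lambda_s\sqrt{K_s})$, whence $\|\bar y\|\le R$. This contradicts the uniqueness of the point of least norm.

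Next, $R^2-\|y_u\|^2\le2R\varepsilon_s$ for clean $u$. By \eqref{eq:descent},
\[
\frac{\gamma_s}{\lambda_s}\le\frac{n^2D}{2}\Big(2R\varepsilon_s+\frac{B}{\lambda_s\sqrt{K_s}}\Big),
\]
which tends to zero. \done

Agent $i$ holds an $M\times M$ array of outputs in which row $a_i^*$ and column $a_i^*$ are clean. The clean row ensures that some score is small. The clean column ensures that any row with a small score is accurate.

{\bf Proof of Theorem \ref{thm:main}:}
Consider a stage $s$ with $N_s\ge n$ and an agent $i\in\scr H$. All copies $(i,a_i^*,b)$ are clean, so $e_i(\hat a)\le e_i(a_i^*)\le2\varepsilon_s$. The copy $u=(i,\hat a,a_i^*)$ is clean too. Therefore
\[
\|x_i-\xo\|\le\|w_i(\hat a)-y_u\|+\|y_u-\xo\|\le3\varepsilon_s ,
\]
and Lemma \ref{le:limit} completes the proof. \done

{\bf Proof of Theorem \ref{thm:rate}:}
Fix a stage with $N\ge n$ and drop the index $s$. The set $\scr S^*$ of roots of $\G_{\scr H}$ is nonempty, so it is the only source component of $\G_{\scr H}$. The copies $(j,a_j^*,a_j^*)$ listen to one another exactly along the arcs of $\G_{\scr H}$. They thus share one committee, with host set $\scr S^*$. Hence there is a point $w^*$ with $w_j(a_j^*)=w^*$ for all $j\in\scr H$ and $\Gamma_{\scr S^*}(w^*)\le\gamma$.

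Let $v=(i,a_i^*,b)$. The set $\scr S(v)$ is closed, so it contains a root. It is also strongly connected, so $\scr S(v)\subset\scr S^*$. Every member of $\scr C(v)$ has the form $(j,a_j^*,b')$ and reports $(w^*,f_j(w^*)-f_j(y_v))$. Applying \eqref{eq:weights} at $w^*$ and at $y_v$, and then Lemma \ref{le:obj}(i), we find $\delta_v\le\Gamma_{\scr S(v)}(w^*)\le n\gamma$. Consequently
\begin{equation}\label{eq:best}
e_i(\hat a)\le e_i(a_i^*)\le2\lambda\varepsilon+n\gamma .
\end{equation}

Now let $u=(i,\hat a,a_i^*)$ and $\scr S=\scr S(u)$, which is closed. By \eqref{eq:best}, $\delta_u$ is finite. So each member of $\scr C(u)$ reports $(x_i,f_j(x_i)-f_j(y_u))$, where $j$ is its host. By \eqref{eq:weights}, $\delta_u\ge\Gamma_{\scr S}(x_i)/n-\gamma$. Combining this with \eqref{eq:best},
\begin{equation}\label{eq:final}
\Gamma_{\scr S}(x_i)\le n(n+1)\gamma+2n\lambda\varepsilon .
\end{equation}

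Lemma \ref{le:descent} gives $\varepsilon\le\sqrt B$ and $\gamma\le\frac12n^2DB(\lambda+1/\sqrt K)$, which proves (i). In the setting of (ii), the same lemma gives $\gamma=0$. As $\lambda=0$, \eqref{eq:final} and redundancy yield $x_i\in\scr X^*$. For (iii), \eqref{eq:score2} and \eqref{eq:best} give $\|x_i-y_u\|\le2\varepsilon+n\gamma/\lambda$. Hence $\|x_i-\xo\|\le3\varepsilon+n\gamma/\lambda$, and Lemma \ref{le:limit} applies. \done

\subsection{Tightness}

The impossibility proofs use the classical method of indistinguishable executions \cite{flm}. Related arguments for set intersection are in \cite{liuvaidya}, and the symmetry behind Proposition \ref{prop:anon} is familiar from anonymous computation \cite{boldi,hendrickx}. Fix points $p\ne q$ in $\R^d$.

{\bf Proof of Theorem \ref{thm:nec}:}
Take a closed set $\scr L$ with $|\scr L|<n-k$, and put $\scr F'=\scr H\setminus\scr L$.

Instance I has graph $\G$ and Byzantine set $\scr F$. Its objectives are $\|x-q\|$ on $\scr L$ and $n\|x-p\|$ elsewhere. Any $\scr S$ with $|\scr S|\ge n-k$ contains an agent outside $\scr L$, so $f_{\scr S}(x)-f_{\scr S}(p)\ge(n-|\scr L|)\|x-p\|$. The instance is therefore $k$-redundant with $\scr X^*=\{p\}$.

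Instance II has the graph obtained from $\G$ by deleting all arcs from $\scr F'$ to $\scr F$. Its Byzantine set is $\scr F'$, and every objective is $\|x-q\|$. This is admissible: agents in $\scr L$ have at most $\beta$ neighbors in $\scr F'$, and agents in $\scr F$ have none.

The agents in $\scr L$ have the same local data in both instances. Let them run the algorithm. Let the agents in $\scr F'$ run it with their data from instance I. Let the agents in $\scr F$ run it with their data from instance II, ignoring the deleted arcs. The result is a legitimate execution of both instances. By soundness in instance II, the agents in $\scr L$ converge to $q$, which is not optimal in instance I. \done

{\bf Proof of Proposition \ref{prop:anon}:}
Let $\Delta=2(d+1)\beta+2$. The graph has a core of $\Delta+1$ vertices and a ring of $\Delta(2\Delta+3)$ vertices. Each ring vertex hears its $\Delta$ predecessors and some $\Delta$ core vertices. Each core vertex hears the other $\Delta$ core vertices and some $\Delta$ ring vertices.

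In a $(\beta,d\beta)$-reduced graph, each vertex keeps at least $(d+1)\beta+2>(\Delta+1)/2$ neighbors of each kind. Any two vertices thus share a core neighbor, so there is just one source component. Following ring neighbors backwards inside it produces a cycle that winds around the ring in steps of length at most $\Delta$. Hence $\G$ is $(\beta,d\beta)$-resilient and $\kappa_{\beta,d\beta}(\G)\ge2\Delta+3$.

Give the ring the objective $\|x-p\|$ and the core the objective $\|x-q\|$. Ring agents form a strict majority in any set of at least $2\Delta+3$ agents. So the required redundancy holds, with $\scr X^*=\{p\}$. Exchanging $p$ and $q$ gives a second instance, with $\scr X^*=\{q\}$.

In both instances, assign ports $1,\ldots,\Delta$ to the neighbors whose objective is $\|x-p\|$. By induction on the round, any two agents with the same objective have the same history, whether they lie in the same instance or not. Their states cannot converge to both $p$ and $q$. \done

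{\bf Proof of Theorem \ref{thm:label}:}
The preceding analysis uses only two properties of the roles: Lemma \ref{le:roles}, and the fact that a role excludes at most $\beta$ neighbors. Both hold in the labeled version, so Theorem \ref{thm:rate} carries over.

A clean copy $u$ now has roles $\scr F$ and $b$, in some order. It listens to the copy with the same roles at every neighbor outside $\scr F\cup b$. All outside neighbors of $\scr S(u)$ therefore lie in $\scr F\cup b$, and $|\scr S(u)|\ge\nu(\G)$. If $k\ge n-\nu(\G)$, this is \eqref{eq:size}, the only consequence of \eqref{eq:cond} used in proving Theorem \ref{thm:main}. Sufficiency follows.

Conversely, let $\scr L$ be nonempty with $|\scr L|<n-k$, and suppose that its outside neighbors are partitioned into sets $\scr F_1,\scr F_2$ of size at most $\beta$. Take disjoint closed balls $\scr B_1,\scr B_2$. For $m=1,2$, instance $m$ has $f_i=0$ on $\scr L$ and $f_i={\rm dist}(\cdot,\scr B_m)$ elsewhere. It is $k$-redundant with $\scr X^*=\scr B_m$.

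Run any algorithm on a system made of $\scr L$ and two replicas of $\scr V\setminus\scr L$. Replica $m$ has the objectives of instance $m$ and receives from itself and from $\scr L$. The agents of $\scr L$ receive the messages of $\scr F_m$ from replica $m$. Then $\scr L$ and replica $m$ form an execution of instance $m$ in which only $\scr F_{3-m}$ is Byzantine. A correct algorithm would make the agents of $\scr L$ converge to both balls, which is impossible. \done

\section{Concluding Remarks}

The redundancy needed for fully resilient convex optimization does not depend on the dimension. It is exactly $n-\mu(\G,\scr F)$ for local sound algorithms, and exactly $n-\nu(\G)$ for a given labeled graph with at most $\beta$ faults. Both thresholds are attained by one subgradient scheme.

Several limitations remain. Without labels, the number of roles is $2^{O(N^2\log N)}$, so the anonymous algorithm establishes solvability and a rate but is not practical. The labeled version has overhead $n^{O(\beta)}$. Unlike the memoryless iteration of \cite{zhu}, both versions store many records and need a fixed graph. The counterexample for Theorem \ref{thm:nec} has no common minimizer, so for objectives that have one we have proved only the lower bound of Theorem \ref{thm:label}. It would be of interest to determine the least overhead that anonymous agents must pay, and to extend the results to time-varying graphs.

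\end{document}
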